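# Asymptotic Normality of Double DQN without a Unique Optimal Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Central limit theorems for Q-learning are the basis of online confidence intervals for optimal values. They require an essentially unique optimal policy, because the maximization bias at a tie exceeds the statistical error. This paper removes that requirement by using the tabular Double DQN update with a slowly moving target. For step size $\alpha_k$ and target rate $\tau_k$, we prove that the target error equals a centered linear process plus a remainder of order $\tau_k/\sqrt{\alpha_k}+\alpha_k$, up to an arbitrarily small power of $k$. Ties are allowed, and the data may be a single Markov trajectory. A functional central limit theorem and online confidence intervals follow. An example shows that the term $\tau_k/\sqrt{\alpha_k}$ and the resulting step-size condition are sharp. On the same example, averaged Q-learning and averaged DQN are not even $\sqrt n$-consistent.

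## 1. Introduction

Q-learning [1] estimates the optimal action-value function $Q^*$ from a stream of transitions. When its iterates are averaged, the error satisfies a functional central limit theorem (CLT), so confidence intervals can be computed during learning [2, 3].

These results depend on the absence of ties between optimal actions. At a tie, the maximum of two noisy estimates is biased by the size of their noise, which is the square root of the step size [4]. Averaging removes the noise but leaves the bias. Ties are common: they arise from symmetries of the environment and from treatments that have no effect. It is therefore natural to ask whether any standard member of the Q-learning family has a centered Gaussian limit at rate $\sqrt n$ without uniqueness.

The usual remedy for the bias is to let one estimator select the action and another evaluate it [5]. Its most widely used form is Double DQN [6]. With lookup tables and soft target updates [7], it reads

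$$
\begin{aligned}
Q_{k+1}(s_k,a_k)&=Q_k(s_k,a_k)+\alpha_k\Big\{r_k+\gamma\,\bar Q_k\big(s_k',\arg\max_a Q_k(s_k',a)\big)-Q_k(s_k,a_k)\Big\},\\
\bar Q_{k+1}&=\bar Q_k+\tau_k(Q_k-\bar Q_k).
\end{aligned}\tag{1}
$$

The classical justification of double estimation needs independent estimators. It does not apply to (1), where the target $\bar Q_k$ is an average of past online tables. Residual overestimation is observed in experiments [8], and a theory combining double estimation with target networks is left as future work in [9].

This paper determines the order of the bias of (1) and answers the question above. We show that

$$
\bar Q_k-Q^*=\text{a centered linear process}+O\!\Big(k^{\epsilon}\Big(\frac{\tau_k}{\sqrt{\alpha_k}}+\alpha_k\Big)\Big)
$$

in every $L^p$ and for every $\epsilon>0$. The main difficulty is that the update is discontinuous and the greedy policy keeps switching at ties, so there is no linearization at $Q^*$. We prove instead that the noise in the online table moves the policy among the optimal actions with explicit frequencies, and that the slower target sees only their average.

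The contributions are as follows.

**(a)** We bound the bias of tabular Double DQN under asynchronous Markovian sampling, and prove that the term $\tau_k/\sqrt{\alpha_k}$ is attained. The corresponding bias can be as large as $\sqrt{\tau_k}$ for DQN and $\sqrt{\alpha_k}$ for Q-learning.

**(b)** We prove a functional CLT for the whole of $Q^*$ and $V^*$ without uniqueness of the optimal policy. It needs no sample splitting, smoothing parameter or model estimate.

**(c)** Among step sizes $\alpha_k\propto k^{-\mu}$ and $\tau_k\propto k^{-\nu}$ with $1/2<\mu<\nu<1$, we show that this CLT holds for all problems satisfying our assumptions if and only if $\nu>(1+\mu)/2$.

## 2. Related works

The asymptotic covariances of Q-learning and double Q-learning were obtained under a unique optimal policy in [10, 11]. A functional CLT for averaged synchronous Q-learning, together with its efficiency, was proved in [2]. Markovian data are treated in [3]. The condition used in [2] is
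$$\|P(\Pi_Q-\Pi_{\pi^*})(Q-Q^*)\|_\infty\le C\|Q-Q^*\|_\infty^2,$$
where $\Pi_Q$ is the greedy policy matrix of $Q$. It fails when a reachable state has two optimal actions, because raising one of them by $t$ makes the left side linear in $t$. The square-root bias of nonsmooth stochastic approximation was established in [4]. Distributional expansions of Q-learning are studied in [12], and the bias of double estimators under an exogenous noise model in [13].

In statistics, inference on an optimal value without uniqueness has been achieved by sequential sample splitting [14, 15] and by softmax smoothing [16, 17]. These methods fit nuisance functions to stored data and target a scalar value. One could also modify Q-learning by inserting a vanishing tie tolerance or temperature. Our result concerns an existing update, which has no such parameter. Our limit theorem is pointwise in the environment. Locally asymptotically unbiased estimation is impossible at points of nondifferentiability [18].

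The proof uses several known techniques. Upper and lower comparison systems for Q-learning are due to [19]. Bounding the disagreement between two tables first, and then treating it as a disturbance, is the method of [5, 20] and, in comparison-system form, of Na and Lee [21]. We also use the Poisson equation [22], the averaging argument of [23], and a dyadic estimate of the kind used for Young integrals [24]. The classical two-time-scale CLTs [25, 26] require linear or locally smooth dynamics and do not cover (1).

## 3. Preliminaries

### 3.1 Markov decision problem

Let $\mathcal S$ be a finite state space, $\mathcal A(s)$ the finite set of actions at $s$, and $\mathcal X$ the set of state-action pairs. A pair $x$ produces a reward and a next state $(r,s')\sim p(\cdot\mid x)$. Let $R\in\mathbb R^{\mathcal X}$ be the mean reward, $P\in\mathbb R^{\mathcal X\times\mathcal S}$ the transition matrix, and $\gamma\in(0,1)$ the discount factor. Set
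$$(MQ)(s)=\max_aQ(s,a),\qquad TQ=R+\gamma PMQ.$$
Then $Q^*=TQ^*$ and $V^*=MQ^*$. The set of optimal actions at $s$ is $\mathcal A^*(s)$. A policy $\pi$ is represented by the matrix $\Pi$ with $(\Pi Q)(s)=\sum_a\pi(a\mid s)Q(s,a)$. Finally, let
$$\sigma^2(x)=\operatorname{Var}\big(r+\gamma V^*(s')\mid x\big).$$

Throughout, $\|\cdot\|$ is the maximum norm or its induced norm. Inequalities, absolute values and positive parts $z^+$ are entrywise.

### 3.2 Assumptions and definitions

At time $k\ge1$ we observe $x_k=(s_k,a_k)$ and then $(r_k,s'_k)$. Let $\mathcal F_k$ contain the history up to and including $x_k$.

**Assumption 1 (Sampling).** Given $\mathcal F_k$, the pair $(r_k,s_k')$ has law $p(\cdot\mid x_k)$, and $x_{k+1}$ has law $K(x_k,\cdot)$. The matrix $K$ is irreducible, with stationary distribution $d$.

This covers i.i.d. sampling, cyclic sweeps, and one trajectory of an irreducible behavior chain.

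**Assumption 2 (Step sizes).** $\alpha_k=\alpha_1k^{-\mu}$ and $\tau_k=\tau_1k^{-\nu}$, where $\alpha_1,\tau_1\in(0,1]$ and $1/2<\mu<\nu<1$.

**Assumption 3 (Boundedness).** Rewards are bounded, and $Q_1,\bar Q_1$ are deterministic.

By induction, all iterates are then bounded by a deterministic constant.

**Assumption 4 (Noise at ties).** At each state $s$, at most one action $a\in\mathcal A^*(s)$ has $\sigma(s,a)=0$.

Assumption 4 is vacuous when the optimal policy is unique. It can be enforced in any environment by adding arbitrarily small, independent, centered and bounded noise to the observed rewards, which does not change $Q^*$.

**Definition 3.1.** With independent standard normal variables $g_{a'}$, define the optimal policy
$$
\pi^\dagger(a\mid s)=\mathbb P\Big(a=\arg\max_{a'\in\mathcal A^*(s)}\sigma(s,a')\,g_{a'}\Big).
$$
Let $\Pi^\dagger$ be its matrix, and put
$$
D=\operatorname{diag}(d),\qquad F=I-\gamma P\Pi^\dagger,\qquad \Sigma=F^{-1}\operatorname{diag}(\sigma^2/d)\,F^{-\top},\qquad \eta_k=\frac{\tau_k}{\sqrt{\alpha_k}}+\alpha_k .
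$$

Let $\delta_x$ and $\delta_s$ denote unit vectors. The Bellman noise and the sampled matrices are
$$
b_k=r_k+\gamma V^*(s_k')-Q^*(x_k),\qquad w_k=b_k\delta_{x_k},\qquad D_k=\delta_{x_k}\delta_{x_k}^\top,\qquad P_k=\delta_{x_k}\delta_{s_k'}^\top .
$$
Both $w_k$ and $P_k-D_kP$ are bounded martingale differences.

**Definition 3.2.** We write $X_k\prec y_k$, or $X_k=O_\prec(y_k)$, if for all $p\ge1$ and $\epsilon>0$,
$$(\mathbb E\|X_k\|^p)^{1/p}\le C_{p,\epsilon}\,k^\epsilon y_k\qquad\text{for all }k.$$
Events hold *with overwhelming probability* (w.o.p.) if they fail with probability $O(k^{-p})$ for every $p$.

Constants may depend on the environment, on $K$, on the step-size parameters and on the initial tables.

## 4. Averaged Double DQN

### 4.1 Algorithm

Run (1), leaving the unsampled entries of $Q_k$ unchanged and breaking ties by a fixed order. Let $\Pi_k$ be the greedy policy matrix of $Q_k$, so that the backed-up value is $V_k=\Pi_k\bar Q_k$. The estimators are
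$$
\hat Q_n=\frac1n\sum_{k=1}^n\bar Q_k,\qquad \hat V_n=\frac1n\sum_{k=1}^nV_k .
$$
For comparison, tabular DQN uses $V_k=M\bar Q_k$ in (1). Q-learning uses $V_k=MQ_k$, and for it we set $\bar Q_k=Q_k$.

### 4.2 Example

The following is a tied version of the example in [27, Section 6.7]. There are three states.

- State $0$ has one action, with reward zero, leading to state $1$.
- State $1$ has two actions. Each gives reward $\pm1$ with equal probability and leads to state $2$.
- State $2$ is absorbing, with one action and reward zero.

The four pairs are sampled cyclically, and both tables start at zero. Here $Q^*=0$, and Assumptions 1, 3 and 4 hold. We write $Q(0)$ for the entry at state $0$.

### 4.3 Finite-time bounds and limit law

Define the centered linear process
$$
L_{k+1}=(I-\tau_kF)L_k+\tau_kD^{-1}w_k,\qquad L_1=0. \tag{2}
$$

**Theorem 4.1.** Under Assumptions 1–4,
$$\bar Q_k-Q^*-L_k\prec\eta_k .$$
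In particular, $\|\mathbb E\bar Q_k-Q^*\|\le C_\epsilon k^\epsilon\eta_k$ for every $\epsilon>0$ and every $k$.

The proof is in Appendix D.1. The fluctuations of $L_k$ are on the scale $\sqrt{\tau_k}$, and $\eta_k$ is smaller by a power of $k$.

**Theorem 4.2.** Under Assumptions 1–4,
$$
\hat Q_n-Q^*=\frac1n\sum_{k=1}^nF^{-1}D^{-1}w_k+O_\prec\big(\eta_n+n^{\nu/2-1}\big),\qquad
\hat V_n-V^*=\Pi^\dagger(\hat Q_n-Q^*)+O_\prec(\eta_n). \tag{3}
$$
If $\nu>(1+\mu)/2$, then, as processes on $t\in[0,1]$,
$$
\frac1{\sqrt n}\sum_{k\le nt}\big(\bar Q_k-Q^*,\;V_k-V^*\big)\ \Longrightarrow\ \big(\Sigma^{1/2}\mathsf W(t),\;\Pi^\dagger\Sigma^{1/2}\mathsf W(t)\big),
$$
where $\mathsf W$ is a standard Brownian motion. In particular, $\sqrt n(\hat Q_n-Q^*)\Rightarrow\mathcal N(0,\Sigma)$.

The proof is in Appendix D.2. For example, $(\mu,\nu)=(4/7,6/7)$ makes both remainders in (3) equal to $O_\prec(n^{-4/7})$. Random scaling [28, 2] now gives intervals that require no estimate of $\Sigma$ or of the set of ties.

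**Corollary 4.3.** Under Assumptions 1–4, let $\nu>(1+\mu)/2$. Let $\vartheta$ be a linear functional of $(Q^*,V^*)$ with positive limiting variance, and let $\hat\vartheta_n$ be the same functional of $(\hat Q_n,\hat V_n)$. Then
$$
\frac{n^{3/2}(\hat\vartheta_n-\vartheta)}{\big(\sum_{k\le n}k^2(\hat\vartheta_k-\hat\vartheta_n)^2\big)^{1/2}}\ \Longrightarrow\ \frac{\mathsf W(1)}{\big(\int_0^1(\mathsf W(t)-t\mathsf W(1))^2dt\big)^{1/2}},
$$
where $\mathsf W$ is a scalar Brownian motion.

The next result shows that the step-size condition is necessary.

**Theorem 4.4.** Consider the example of Section 4.2 under Assumption 2. There is $c>0$ such that the following hold, with the expectation bounds valid for all large $k$.

1. Double DQN has $\mathbb E\bar Q_k(0)\ge c\,\tau_k/\sqrt{\alpha_k}$. If $\nu<(1+\mu)/2$, then $\sqrt n\,\hat Q_n(0)\to+\infty$ in probability. If $\nu=(1+\mu)/2$, it has no centered Gaussian limit.
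2. DQN has $\mathbb E\bar Q_k(0)\ge c\sqrt{\tau_k}$, and Q-learning has $\mathbb EQ_k(0)\ge c\sqrt{\alpha_k}$. For both methods, $\sqrt n\,\hat Q_n(0)$ is not tight.

The proof is in Appendix E. When $\nu\le3\mu/2$, and in particular whenever $\mu\ge2/3$, the term $\tau_k/\sqrt{\alpha_k}$ dominates $\eta_k$. The exponent in Theorem 4.1 is then optimal.

#### 4.3.1 Comparative analysis

| Method | Ties allowed | Data processing | Conclusion |
|---|---|---|---|
| Q-learning [10], double Q-learning [11] | no | recursive | asymptotic covariance |
| Averaged Q-learning [2, 3] | no | recursive | functional CLT for $Q^*$ |
| Sequential splitting [14, 15] | yes | nuisance fitting | CLT for a scalar value |
| Softmax smoothing [16, 17] | yes | nuisance fitting, temperature | CLT for a scalar value |
| Averaged Double DQN (this paper) | yes | recursive | functional CLT for $Q^*$ and $V^*$ |

When the optimal policy is unique, $\Sigma$ is the covariance of averaged Q-learning, which is efficient in the setting of [2]. The protection against ties therefore costs nothing asymptotically.

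At ties, let $\Sigma_\pi$ be defined like $\Sigma$, with $\pi$ in place of $\pi^\dagger$. For every $v\ge0$,
$$v^\top\Sigma v\le\max_\pi v^\top\Sigma_\pi v,$$
where the maximum is over deterministic optimal policies. Indeed, $F^{-\top}v$ is a discounted occupation measure. It is a convex combination of those of deterministic optimal policies [29, Section 6.9], and the variance is a convex function of it.

## 5. Framework for the analysis

Put $e_k=Q_k-Q^*$, $\bar e_k=\bar Q_k-Q^*$ and $Y_k=Q_k-\bar Q_k$. For a sequence $h$ of vectors or matrices, define the window sums
$$
S_{k,l}(h)=\max_{i\le l}\Big\|\sum_{j=k}^{k+i-1}h_j\Big\| .
$$
Every bound involving $l$ is uniform over $1\le l\le\lceil1/\tau_k\rceil$. In this range $\alpha_kl\le C\sqrt l$, because $\mu>\nu/2$.

### 5.1 Switching system model

Let $o_k=\Pi_kQ^*-V^*$, which vanishes when all selected actions are optimal. Then (1) becomes
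$$
\begin{aligned}
e_{k+1}&=(I-\alpha_kD_k)e_k+\alpha_k\big(w_k+\gamma P_k\Pi_k\bar e_k+\gamma P_ko_k\big),\\
\bar e_{k+1}&=(1-\tau_k)\bar e_k+\tau_ke_k .
\end{aligned}\tag{4}
$$
This is an affine system whose mode is $\Pi_k$.

### 5.2 Upper and lower comparison systems

Although $V_k$ is discontinuous in the tables, it lies between two Lipschitz functions of them:
$$
MQ_k-\|Y_k^+\|\mathbf 1\ \le\ V_k\ \le\ M\bar Q_k . \tag{5}
$$

**Proposition 5.1.** There are bounded sequences $h^U,h^L$ with $S_{k,l}(h^U)+S_{k,l}(h^L)\prec\sqrt l$ such that
$$
Q_{k+1}\le Q_k+\alpha_kD\big(T\bar Q_k-Q_k+h^U_k\big), \tag{6}
$$
$$
Q_{k+1}\ge Q_k+\alpha_kD\big(TQ_k-Q_k-\gamma\|Y_k^+\|\mathbf 1+h_k^L\big). \tag{7}
$$

We use these systems only to exclude suboptimal actions.

**Proposition 5.2.** We have $e_k\prec\sqrt{\alpha_k}+\tau_k/\alpha_k$. Consequently, $o_k=0$ w.o.p.

### 5.3 Noise system

Define $\xi_{k+1}=(I-\alpha_kD_k)\xi_k+\alpha_kw_k$ with $\xi_1=0$. This system does not depend on the switching signal, and it accounts for the online error to leading order.

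**Proposition 5.3.** We have
$$
\xi_k\prec\sqrt{\alpha_k},\qquad e_k-\xi_k\prec\sqrt{\tau_k},\qquad \bar e_k\prec\sqrt{\tau_k},\qquad \bar e_{k+l}-\bar e_k\prec\tau_k\sqrt l .
$$

### 5.4 Averaged switching signal

Let $\theta_k=\sqrt{\tau_k/\alpha_k}+\alpha_k^{1/4}$. Let $Z_k$ denote either $\Pi_k-\Pi^\dagger$ or $P_k\Pi_k-DP\Pi^\dagger$.

**Proposition 5.4.** For both choices, $S_{k,l}(Z)\prec l\theta_k+\sqrt{l/\alpha_k}$.

**Proposition 5.5.** For both choices, $S_{k,l}(Z\bar e)\prec\eta_k/\tau_k$.

Proposition 5.5 takes the place of independence between the two estimators. It is deduced from the oscillation of the selector (Proposition 5.4) and the slow variation of the evaluator (Proposition 5.3).

## 6. Analysis process

**Step 1.** We bound the positive part of the disagreement $Y_k$ and use the comparison systems to confine the policy to optimal actions (Appendices B.1 and B.2).

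**Step 2.** We separate the online noise, of size $\sqrt{\alpha_k}$, from the target error, of size $\sqrt{\tau_k}$ (Appendix B.3).

**Step 3.** We approximate the online noise by a vector with independent coordinates. This identifies the switching frequencies (Appendix C.1).

**Step 4.** We bound the correlation between the switching signal and the target, one dyadic time scale at a time (Appendix C.2).

**Step 5.** We compare the target with the linear system (2) and average (Appendix D).

## 7. Conclusion

With a slowly updated target, tabular Double DQN reduces the maximization bias at ties to order $\tau_k/\sqrt{\alpha_k}$, apart from a term of order $\alpha_k$. This gives a centered functional CLT without a unique optimal policy exactly when $\nu>(1+\mu)/2$.

The upper bounds lose a factor $k^\epsilon$. Their constants depend on the smallest positive action gap, so they are not uniform over near-ties. Function approximation is not covered.

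## Appendix A. Auxiliary results on stochastic recursions

We use three elementary properties of $\prec$.

- If $X_k\prec y_k$, then $\|X_k\|\le k^\epsilon y_k$ w.o.p. for every $\epsilon>0$. The converse holds when $\|X_k\|/y_k$ is bounded by a power of $k$.
- Bounds can be added and multiplied, by the Minkowski and Hölder inequalities.
- A uniform bound on polynomially many variables also holds for their maximum.

All rates $y_k$ below are finite sums of powers of $k$, so they change by at most a constant factor on $[k/2,2k]$. It is enough to treat large $k$. We also use summation by parts on a window:
$$
\Big\|\sum_{j=k}^{k+l-1}A_jh_j\Big\|\le S_{k,l}(h)\Big(\max_j\|A_j\|+\sum_j\|A_{j+1}-A_j\|\Big). \tag{8}
$$

**Lemma A.1.**

1. If $h_k\prec y_k$ is a martingale difference sequence, then $S_{k,l}(h)\prec y_k\sqrt l$.
2. If $u_k$ is adapted, $u_k\prec y_k$ and $u_{k+1}-u_k\prec y_k'$, then $h_k=(D_k-D)u_k$ satisfies $S_{k,l}(h)\prec y_k\sqrt l+y_k'l$.
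3. If $u_k\prec y_k$, then $h_k=(u_{k+1}-u_k)/\alpha_k$ satisfies $S_{k,l}(h)\prec y_k/\alpha_k$.

In particular, the window sums of $D_k-D$ and $P_k-DP$ are $O_\prec(\sqrt l)$.

*Proof.* Part 1 follows from the Burkholder and Doob inequalities [30].

For part 2, irreducibility gives a solution $\Psi$ of the Poisson equation $\Psi(x)-K\Psi(x)=\delta_x\delta_x^\top-D$. Hence
$$
D_k-D=[\Psi(x_{k+1})-K\Psi(x_k)]+[\Psi(x_k)-\Psi(x_{k+1})]. \tag{9}
$$
Apply part 1 to the first bracket multiplied by $u_k$, and sum the second by parts.

Part 3 follows from (8), since $1/\alpha_k$ is monotone. ∎

By (9) and Azuma's inequality, conditionally on any past, every pair $x$ is visited at least $\frac23l\,d(x)$ times in the next $l$ steps, except with probability $Ce^{-cl}$. This holds for all $l$.

For $\lambda\in\{\alpha,\tau\}$, we say that a bounded sequence $h$ has *$\lambda$-averages of order $y$* if $S_{k,\lceil1/\lambda_k\rceil}(h)\prec y_k/\lambda_k$.

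**Lemma A.2.** Suppose that $\|I-tA\|\le1-ct$ for $t\in[0,1]$, with $c>0$, and that $h$ has $\lambda$-averages of order $y$. If $f_1$ is deterministic and
$$f_{k+1}=(I-\lambda_kA)f_k+\lambda_kh_k,$$
then $f_k\prec y_k$.

*Proof.* The sequence $f$ is bounded, so $f_{\lceil k/2\rceil}$ contributes at most $Ce^{-c'k\lambda_k}$ to $f_k$.

Cut $[k/2,k)$ into consecutive windows, where a window starting at $t$ has length $\lceil1/\lambda_t\rceil$ and the last may be shorter. The weight of $h_j$ in $f_k$ is $\lambda_j\prod_{j<u<k}(I-\lambda_uA)$. On the $i$-th window from the end, these weights have norm and total variation at most $C\lambda_ke^{-c'i}$. Apply (8) and sum over $i$. ∎

**Lemma A.3.** Let $\rho\in[0,1)$, and let the bounded sequences $z,h$ satisfy
$$
z_{k+1}\le(I-\Lambda_k)z_k+\Lambda_k\big(\rho\|z_k^+\|\mathbf 1+h_k\big),
$$
with $\Lambda_k$ diagonal. Then $z_k^+\prec y_k$ in either of the following cases.

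1. We have $h_k\prec y_k$, and each diagonal entry of $\Lambda_k$ is one of the sequences $\alpha_kd(x)$, $\alpha_k1\{x_k=x\}$ or $\tau_k$.
2. We have $\Lambda_k=\alpha_kD$ and $h$ has $\alpha$-averages of order $y$, or $\Lambda_k=\tau_kI$ and $h$ has $\tau$-averages of order $y$.

*Proof.* In case 1, put $\bar h=\max_{k/2\le j\le k}\|h_j\|/(1-\rho)$. Suppose that $z_t\le(\bar h+\chi)\mathbf 1$ for some $t\ge k/2$ and $\chi\ge0$. Induction gives, for $t\le j\le k$,
$$
z_j(i)\le\bar h+\chi\Big(\rho+(1-\rho)\prod_{t\le u<j}(1-\Lambda_u(i,i))\Big).
$$
Divide $[k/2,k]$ into $\lfloor\ln^2k\rfloor$ nearly equal blocks. W.o.p., every diagonal entry sums to at least $1$ on every block. Each block then multiplies the excess $\chi$ by at most $\rho+(1-\rho)/e<1$. Hence $\|z_k^+\|\le\bar h+Ce^{-c\ln^2k}$ w.o.p.

In case 2, let $f_{k+1}=(I-\Lambda_k)f_k+\Lambda_kh_k$ with $f_1=0$. Lemma A.2 gives $f_k\prec y_k$. Now apply case 1 to $z-f$, with input $\rho\|f_k\|\mathbf 1$. ∎

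## Appendix B. Analysis of the comparison systems

### B.1 Proof of Proposition 5.1

Inequality (5) follows from $V_k=\Pi_k\bar Q_k=MQ_k-\Pi_kY_k$. The online update can be written as
$$Q_{k+1}=Q_k+\alpha_kD_k(R+\gamma PV_k-Q_k)+\alpha_kw'_k,$$
where $w'_k$ is a bounded martingale difference.

Since $D_k\ge0$, (5) bounds $D_k(R+\gamma PV_k-Q_k)$ above by $D_ku_k^U$ and below by $D_ku_k^L$, where
$$
u^U_k=T\bar Q_k-Q_k,\qquad u_k^L=TQ_k-Q_k-\gamma\|Y_k^+\|\mathbf 1 .
$$
Both sequences are adapted and bounded, with increments $O(\alpha_k)$. Set $h_k^U=D^{-1}\big((D_k-D)u_k^U+w_k'\big)$, and define $h^L_k$ in the same way. Lemma A.1 bounds their window sums by $O_\prec(\sqrt l+\alpha_kl)=O_\prec(\sqrt l)$. ∎

### B.2 Proof of Proposition 5.2

Put $\beta_k=\sqrt{\alpha_k}+\tau_k/\alpha_k$. Split the disagreement as $Y_k=z_k+B_k$, where
$$z_k=Q_k-T\bar Q_k,\qquad B_k=T\bar Q_k-\bar Q_k.$$

Since $T\bar Q_{k+1}-T\bar Q_k=O(\tau_k)$, the upper system (6) gives
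$$z_{k+1}\le(I-\alpha_kD)z_k+\alpha_kD\big(h_k^U+C(\tau_k/\alpha_k)\mathbf 1\big).$$
Lemma A.3 with $\rho=0$ yields $z_k^+\prec\beta_k$.

Each entry of $Q\mapsto TQ-Q$ is convex, so
$$B_{k+1}\le(1-\tau_k)B_k+\tau_k(TQ_k-Q_k).$$
Rearranging the lower system (7) gives
$$
TQ_k-Q_k\le\gamma\|B_k^+\|\mathbf 1+\Big[\gamma\|z_k^+\|\mathbf 1-h_k^L+D^{-1}\frac{Q_{k+1}-Q_k}{\alpha_k}\Big].
$$
The bracket has $\tau$-averages of order $\beta$, by the bound on $z_k^+$, Proposition 5.1 and Lemma A.1(3). Lemma A.3 gives $B_k^+\prec\beta_k$, and therefore $Y_k^+\prec\beta_k$.

Next, $Q^*-TQ_k\le\gamma\|(-e_k)^+\|\mathbf 1$. Thus (7) implies
$$
-e_{k+1}\le(I-\alpha_kD)(-e_k)+\alpha_kD\big(\gamma\|(-e_k)^+\|\mathbf 1+\gamma\|Y_k^+\|\mathbf 1-h_k^L\big).
$$
Lemma A.3 gives $(-e_k)^+\prec\beta_k$.

Similarly, $e_k=T\bar Q_k-Q^*+z_k$ implies
$$\bar e_{k+1}\le(1-\tau_k)\bar e_k+\tau_k\big(\gamma\|\bar e_k^+\|\mathbf 1+z_k^+\big),$$
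so $\bar e_k^+\prec\beta_k$. Since $e_k=\bar e_k+Y_k$, we also have $e_k^+\prec\beta_k$.

Finally, $\beta_k$ decays polynomially. Hence $\|e_k\|$ is w.o.p. less than half of every positive action gap, and on this event all greedy actions are optimal. ∎

Because $o_k$ is bounded, it follows that $o_k\prec k^{-p}$ for every $p$.

### B.3 Proof of Proposition 5.3

Each entry of $\xi_k$ is a convex combination of zero and past Bellman noises. Thus $\xi$ is bounded, with increments $O(\alpha_k)$. Write
$$\xi_{k+1}=(I-\alpha_kD)\xi_k+\alpha_k\big(w_k-(D_k-D)\xi_k\big).$$
Lemmas A.1 and A.2 give $\xi_k\prec\sqrt{\alpha_k}$.

The same recursion can be rearranged as
$$
D\xi_k=w_k-\frac{\xi_{k+1}-\xi_k}{\alpha_k}-(D_k-D)\xi_k .
$$
Lemma A.1 then gives $S_{k,l}(\xi)\prec\sqrt l+\alpha_k^{-1/2}$. For $l<1/\alpha_k$ we use instead $S_{k,l}(\xi)\prec l\sqrt{\alpha_k}$. In both ranges,
$$S_{k,l}(\xi)\prec\sqrt l. \tag{10}$$

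Define $\bar\xi_{k+1}=(1-\tau_k)\bar\xi_k+\tau_k\xi_k$ with $\bar\xi_1=0$. By (10) and Lemma A.2, $\bar\xi_k\prec\sqrt{\tau_k}$.

For $u=e-\xi$ and $\bar u=\bar e-\bar\xi$, system (4) gives
$$
\begin{aligned}
|u_{k+1}|&\le(I-\alpha_kD_k)|u_k|+\alpha_kD_k\big(\gamma\|\bar u_k\|+\|\bar\xi_k\|+\|o_k\|\big)\mathbf 1,\\
|\bar u_{k+1}|&\le(1-\tau_k)|\bar u_k|+\tau_k\|u_k\|\mathbf 1 .
\end{aligned}
$$
Apply Lemma A.3(1) to $(|u_k|,\sqrt\gamma\,|\bar u_k|)$ with $\rho=\sqrt\gamma$. It shows that $u_k$ and $\bar u_k$ are $O_\prec(\sqrt{\tau_k})$, which proves the second and third claims.

For the last claim, (8) and (10) give
$$
\bar e_{k+l}-\bar e_k=\sum_{j=k}^{k+l-1}\tau_j(\xi_j+u_j-\bar e_j)\prec\tau_k\sqrt l+\tau_k^{3/2}l\le C\tau_k\sqrt l.\qquad∎
$$

## Appendix C. Analysis of the switching signal

### C.1 Proof of Proposition 5.4

If $l<1/\alpha_k$, the claim follows from the boundedness of $Z$, since $l\le\sqrt{l/\alpha_k}$. Assume $l\ge1/\alpha_k$, and set
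$$m=\lceil\alpha_k^{-1}\ln^2k\rceil,\qquad q=\lceil\alpha_k^{-1/2}\rceil.$$
Cut $[k,k+l)$ into cells $[t,t+q)$, with fewer than $q$ steps left over.

**An approximation with independent coordinates.** Fix a cell, starting at $t$. Let $b_{x,i}$ be the Bellman noise at the $i$-th visit to $x$ at or after time $t-m$.

Given $\mathcal F_{t-m}$, these variables are independent, and $b_{x,i}$ has the law of the Bellman noise at $x$. To verify this standard fact, choose finitely many nonzero numbers $v_{x,i}$. At each visit, multiply a running product by $e^{v_{x,i}b_{x,i}}$ divided by its conditional mean. The product is a bounded martingale, and every pair is visited infinitely often. The joint moment generating function therefore factorizes.

Define
$$
\phi_n(x)=\alpha_t\sum_{i=1}^n(1-\alpha_t)^{n-i}b_{x,i},\qquad n_x=\lceil m\,d(x)\rceil,\qquad\zeta_t(x)=\phi_{n_x}(x).
$$
We claim that
$$
\max_{t\le j<t+q}\|e_j-\zeta_t\|\prec\sqrt{\tau_k}+\alpha_k^{3/4}=\theta_k\sqrt{\alpha_k}. \tag{11}
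$$

Let $N_j(x)$ count the visits to $x$ in $[t-m,j)$, and put $\xi'_j(x)=\phi_{N_j(x)}(x)$. This is the noise system restarted at time $t-m$ with the constant step $\alpha_t$. Hence
$$
\xi_{j+1}-\xi'_{j+1}=(I-\alpha_tD_j)(\xi_j-\xi_j')+(\alpha_j-\alpha_t)(w_j-D_j\xi_j).
$$
By time $t$, the initial difference has been multiplied by at most $e^{-c\ln^2k}$ w.o.p. Since $|\alpha_j-\alpha_t|\le C\alpha_km/k$, the partial sums of the last term are
$$
O_\prec\Big(\frac{\alpha_km}{k}\big(\sqrt m+m\sqrt{\alpha_k}\big)\Big)=O_\prec\Big(\frac1{k\sqrt{\alpha_k}}\Big)=O_\prec(\sqrt{\tau_k}).
$$
In the unrolled recursion, the weights of these terms are monotone in each coordinate and lie in $[0,1]$. Summation by parts gives $\xi_j-\xi_j'\prec\sqrt{\tau_k}$ on the cell.

The squared coefficients of $\phi_n(x)-\phi_{n'}(x)$ sum to at most $2\alpha_t^2|n-n'|$. Hoeffding's inequality and a union bound therefore give, for any $\epsilon>0$ and w.o.p.,
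$$|\phi_n(x)-\phi_{n'}(x)|\le k^\epsilon\alpha_k\sqrt{|n-n'|}\qquad\text{for all }n,n'\le2m.$$
On the cell, $N_j(x)-n_x\prec\sqrt m+q\prec\alpha_k^{-1/2}$. Hence $\xi'_j-\zeta_t\prec\alpha_k^{3/4}$. Together with $e_j-\xi_j\prec\sqrt{\tau_k}$, this proves (11).

**The probability of selecting each action.** Fix $\epsilon>0$. Define a matrix $\hat\Pi_t$ as follows. Row $s$ selects $a\in\mathcal A^*(s)$ if
$$\zeta_t(s,a)>\zeta_t(s,a')+2k^\epsilon\theta_k\sqrt{\alpha_t}\qquad\text{for all }a'\in\mathcal A^*(s)\setminus\{a\},$$
and it is zero if no such action exists. If some visit needed to compute $\zeta_t$ has not occurred before time $t+m$, set the whole matrix to zero. This exception has conditional probability at most $Ce^{-cm}$, and it makes $\hat\Pi_t$ measurable with respect to $\mathcal F_{t+m}$.

For optimal actions, $Q_j(s,a)=V^*(s)+e_j(s,a)$. Proposition 5.2 and (11) thus imply that, w.o.p.,
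$$
\Pi_j\ge\hat\Pi_t\qquad\text{for every cell and every }j\in[t,t+q). \tag{12}
$$

Given $\mathcal F_{t-m}$, the coordinates of $\zeta_t/\sqrt{\alpha_t}$ are independent. Each is a sum of independent centered terms of size $O(\sqrt{\alpha_k})$, with total variance
$$\sigma^2(x)\,\frac{1-(1-\alpha_t)^{2n_x}}{2-\alpha_t}=\frac{\sigma^2(x)}2+O(\alpha_k).$$
By the Berry–Esseen theorem, its law is within Kolmogorov distance $O(\sqrt{\alpha_k})$ of $\mathcal N(0,\sigma^2(x)/2)$. Coordinates with $\sigma(x)=0$ are identically zero.

With the other coordinates fixed, the margin event defining $\hat\Pi_t$ restricts each coordinate to a half-line, the whole line or the empty set. We may therefore replace the coordinates by Gaussians one at a time, at a total cost of $O(\sqrt{\alpha_k})$. By Assumption 4, the pairwise differences of the relevant Gaussians have bounded densities, so removing the margin costs $O(k^\epsilon\theta_k)$. Consequently,
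$$
\mathbb E[\hat\Pi_t\mid\mathcal F_{t-m}]=\Pi^\dagger+O(k^\epsilon\theta_k). \tag{13}
$$

**Summing over cells.** Split the cells into $\lceil2m/q\rceil$ residue classes. Within a class, starting times are at least $2m$ apart, so the matrices $\hat\Pi_t-\mathbb E[\hat\Pi_t\mid\mathcal F_{t-m}]$ are bounded martingale differences. Each class has at most $l/m+1$ members. Azuma's inequality and (13) give
$$
q\sum_t\hat\Pi_t-l\Pi^\dagger\ \prec\ lk^\epsilon\theta_k+\sqrt{lm}+m\ \prec\ lk^\epsilon\theta_k+\sqrt{l/\alpha_k}. \tag{14}
$$

By (12), w.o.p. we have $\sum_j\Pi_j\ge q\sum_t\hat\Pi_t$ and
$$
\sum_jP_j\Pi_j\ \ge\ \sum_t\Big(\sum_{j=t}^{t+q-1}P_j\Big)\hat\Pi_t=DP\,q\sum_t\hat\Pi_t+O_\prec(l/\sqrt q).
$$
Since $1/\sqrt q\le\theta_k$, (14) bounds the negative part of every entry of $\sum_jZ_j$ by $O_\prec(lk^\epsilon\theta_k+\sqrt{l/\alpha_k})$.

The vector $Z_j\mathbf 1$ equals either $0$ or $(D_j-D)\mathbf 1$. The row sums of $\sum_jZ_j$ are therefore $O_\prec(\sqrt l)$, so the same bound holds for the positive parts. As $\epsilon$ is arbitrary, taking the maximum over window lengths completes the proof. ∎

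### C.2 Proof of Proposition 5.5

Let $i_*=\lceil\log_2l\rceil$. For each $i\le i_*$, partition $[k,k+l)$ from the left into cells of length $2^i$, the last possibly shorter. Let $j_i$ be the left endpoint of the level-$i$ cell containing $j$. Then
$$
\bar e_j=\bar e_k+\sum_{i<i_*}(\bar e_{j_i}-\bar e_{j_{i+1}}).
$$

The $i$-th difference is constant on each level-$i$ cell, and it is $O_\prec(\tau_k2^{i/2})$ by Proposition 5.3. There are at most $2l/2^i$ such cells. By Proposition 5.4, level $i$ contributes to $\sum_jZ_j\bar e_j$ an amount
$$
O_\prec\Big(\frac l{2^i}\Big(2^i\theta_k+\frac{2^{i/2}}{\sqrt{\alpha_k}}\Big)\tau_k2^{i/2}\Big)=O_\prec\Big(\frac{\theta_k}{\sqrt{\tau_k}}+\frac1{\sqrt{\alpha_k}}\Big).
$$
The term $\bar e_k\prec\sqrt{\tau_k}$ contributes the same order, and there are only $O(\ln k)$ levels. After taking the maximum over window lengths,
$$
\tau_kS_{k,l}(Z\bar e)\prec\frac{\tau_k}{\sqrt{\alpha_k}}+\alpha_k^{1/4}\sqrt{\tau_k}.
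$$
The last term is the geometric mean of $\tau_k/\sqrt{\alpha_k}$ and $\alpha_k$, so it is at most $\eta_k$. ∎

## Appendix D. Proofs of the main results

### D.1 Proof of Theorem 4.1

Rearrange the first line of (4) as $De_k=w_k+\gamma DP\Pi^\dagger\bar e_k+h_k$, where
$$
h_k=\gamma(P_k\Pi_k-DP\Pi^\dagger)\bar e_k+\gamma P_ko_k-\frac{e_{k+1}-e_k}{\alpha_k}-(D_k-D)e_k .
$$
Proposition 5.3 gives $e_k\prec\sqrt{\alpha_k}$, and the increments of $e_k$ are $O(\alpha_k)$. The four terms are bounded, and their $\tau$-averages have the following orders:

- $\eta_k$ for the first, by Proposition 5.5;
- any negative power of $k$ for the second, by Proposition 5.2;
- $\tau_k/\sqrt{\alpha_k}$ for the third, by Lemma A.1(3);
- $\sqrt{\alpha_k\tau_k}+\alpha_k$ for the fourth, by Lemma A.1(2).

Thus $h$ has $\tau$-averages of order $\eta$. Substituting into the second line of (4) and subtracting (2) gives
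$$
\bar e_{k+1}-L_{k+1}=(I-\tau_kF)(\bar e_k-L_k)+\tau_kD^{-1}h_k .
$$
Since $\|I-tF\|\le1-(1-\gamma)t$ for $t\in[0,1]$, Lemma A.2 yields $\bar e_k-L_k\prec\eta_k$. The bias bound follows from $\mathbb EL_k=0$. ∎

### D.2 Proofs of Theorem 4.2 and Corollary 4.3

Lemmas A.1 and A.2 give $L_k\prec\sqrt{\tau_k}$. By (2) and summation by parts,
$$
F\sum_{k\le n}L_k-D^{-1}\sum_{k\le n}w_k=-\frac{L_{n+1}}{\tau_n}+\sum_{k=2}^n\Big(\frac1{\tau_k}-\frac1{\tau_{k-1}}\Big)L_k\prec n^{\nu/2}.
$$
Also, $\sum_{k\le n}\eta_k\le Cn\eta_n$. Theorem 4.1 now proves the first expansion in (3).

For the second, use
$$V_k-V^*=\Pi^\dagger\bar e_k+(\Pi_k-\Pi^\dagger)\bar e_k+o_k.$$
Cut $[1,n]$ into consecutive windows of length $\lceil1/\tau_t\rceil$, where $t$ is the start of the window. Proposition 5.5 shows that the middle terms sum to $O_\prec(n\eta_n)$. The terms $o_k$ sum to $O_\prec(1)$.

Suppose now that $\nu>(1+\mu)/2$. Then $k\eta_k+k^{\nu/2}\le Ck^{1/2-c}$ for some $c>0$. The remainders in the partial sums are therefore $o_{\mathbb P}(\sqrt n)$, uniformly over $k\le n$.

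The martingale differences $w_k$ are bounded, and
$$
\frac1n\sum_{k\le nt}\mathbb E[w_kw_k^\top\mid\mathcal F_k]=\frac1n\sum_{k\le nt}D_k\operatorname{diag}(\sigma^2)\ \longrightarrow\ tD\operatorname{diag}(\sigma^2)
$$
almost surely. The martingale functional CLT [30] proves the theorem.

The statistic in Corollary 4.3 is, up to a vanishing discretization error, a functional of the partial-sum process. This functional is almost surely continuous at the Brownian limit and invariant under positive scaling. The corollary follows from the continuous mapping theorem. ∎

## Appendix E. Proof of Theorem 4.4

Let $\Delta_k=Q_k(1,1)-Q_k(1,2)$, and let $\bar\Delta_k$ be the same difference for the target. Let $U_k$ be the average of the two target entries at state $1$. For all three algorithms,
$$V_k(1)=U_k+\tfrac12J_k.$$
For Double DQN, $J_k=\operatorname{sgn}(\Delta_k)\bar\Delta_k$, where we label the actions so that $\operatorname{sgn}(0)=1$. For DQN, $J_k=|\bar\Delta_k|$. For Q-learning, $J_k=|\Delta_k|$.

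The sampling order is deterministic. After negating the rewards of action $2$, each $\Delta_j$ is a combination of independent random signs with deterministic nonnegative coefficients.

Likewise, $\bar Q_k(0)/\gamma$ is a combination of the values $V_j(1)$ with deterministic nonnegative weights, whose total on $[k/2,k]$ tends to $1$. For $\lambda\in\{\alpha,\tau\}$ and $c>0$, we have
$$\sup_j\ \lambda_j\sum_{k>j}\exp\Big(-c\sum_{j<i<k}\lambda_i\Big)<\infty,$$
because $\mu,\nu<1$. Each input to one of our averaging recursions thus has a bounded total effect on its outputs. It follows that
$$
\sqrt n\,\hat Q_n(0)=G_n+\frac1{2\sqrt n}\sum_{k\le n}\omega_{n,k}J_k,\qquad0\le\omega_{n,k}\le C,\qquad\sum_{k\le n}\omega_{n,k}\ge cn \tag{15}
$$
for large $n$. Here $G_n=n^{-1/2}\sum_k\omega_{n,k}U_k$ is a sum of independent signs with coefficients $O(n^{-1/2})$. In particular, $G_n$ is symmetric and tight.

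**Part 1.** Let $m_k=\lceil\alpha_k^{-1}\ln^2k\rceil$, and let $\mathbb E'$ denote expectation given $\mathcal F_{k-m_k}$. Put $\Delta_j'=\Delta_j-\mathbb E'\Delta_j$.

We have $|\mathbb E'\Delta_k|\le Ce^{-c\ln^2k}$. The coefficients of $\Delta_k'$ are $O(\alpha_k)$, and their squares sum to a quantity of exact order $\alpha_k$. The Khintchine and Berry–Esseen inequalities give
$$
\mathbb E'[\operatorname{sgn}(\Delta_k)\Delta'_k]\ge c\sqrt{\alpha_k},\qquad|\mathbb E'\operatorname{sgn}(\Delta_k)|\le C\sqrt{\alpha_k}.
$$

Since $\operatorname{sgn}(\Delta_k)$ is nondecreasing in every sign, $\mathbb E'[\operatorname{sgn}(\Delta_k)\Delta_j']\ge0$ for all $j\le k$.

For $0\le k-j\le1/\alpha_k$, the squared coefficients of $\Delta_k'-\Delta'_j$ sum to at most $C\alpha_k^2(k-j)$. Hence, for a sufficiently small constant $c_0>0$,
$$\mathbb E'[\operatorname{sgn}(\Delta_k)\Delta_j']\ge\tfrac c2\sqrt{\alpha_k}\qquad\text{whenever }1\le k-j\le c_0/\alpha_k.$$
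Each such $\Delta_j$ has weight at least $\tau_k/2$ in $\bar\Delta_k$, and all other weights are nonnegative. Summing over $j$ gives
$$
\mathbb E'J_k\ge c_1\frac{\tau_k}{\sqrt{\alpha_k}}-C\sqrt{\alpha_k}\,|\mathbb E'\bar\Delta_k| . \tag{16}
$$

By Proposition 5.3 and Jensen's inequality, the last term is $O_\prec(\sqrt{\alpha_k\tau_k})$. This is smaller by a power of $k$ than both $\tau_k/\sqrt{\alpha_k}$ and $k^{-1/2}$. Also, $\mathbb EU_k=0$, and monotonicity gives $\mathbb EJ_k\ge0$ for every $k$. The lower bound on $\mathbb E\bar Q_k(0)$ follows.

The variable $J_k-\mathbb E'J_k$ is $O_\prec(\sqrt{\tau_k})$ and is uncorrelated with all such variables of index at most $k-m_k$. The weighted sum of these variables therefore has second moment at most
$$Cn^\epsilon\sum_{k\le n}m_k\tau_k=o(n)$$
for small $\epsilon$, because $\mu<\nu$. Combining this with (15) and (16) yields
$$
\sqrt n\,\hat Q_n(0)\ge G_n+c_2\,n^{(1+\mu)/2-\nu}-o_{\mathbb P}(1).
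$$

If $\nu<(1+\mu)/2$, the right side tends to infinity in probability. At equality, the symmetry and tightness of $G_n$ give
$$\liminf_n\mathbb E\arctan\big(\sqrt n\,\hat Q_n(0)\big)\ge\liminf_n\mathbb E\arctan(G_n+c_2)>0,$$
which excludes every symmetric limit.

**Part 2.** As above, $\operatorname{Var}\Delta_k\ge c\alpha_k$. For DQN, each sign drawn between times $k-1/\tau_k$ and $k-1/\alpha_k$ has coefficient at least $c\tau_k$ in $\bar\Delta_k$, so $\operatorname{Var}\bar\Delta_k\ge c\tau_k$.

Khintchine's inequality gives $(\mathbb EJ_k^2)^{1/2}\le C\,\mathbb EJ_k$. Hence $\mathbb EJ_k\ge c\sqrt{\tau_k}$ for DQN and $\mathbb EJ_k\ge c\sqrt{\alpha_k}$ for Q-learning. This proves the two bias bounds.

The second term in (15) is now nonnegative. Its mean tends to infinity, and its $L^2$ norm is at most a constant times its mean. By the Paley–Zygmund inequality, it exceeds half its mean with probability bounded away from zero. Since $G_n$ is tight, $\sqrt n\,\hat Q_n(0)$ is not. ∎
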